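\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Competitive Unfolding Strategy for\\ Ground Conflict-Free CHR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unfolding merges two rule applications into one, and repeated unfolding can shorten a computation exponentially. However, the useful unfoldings depend on the computation, and each new rule has a cost. The known run-time methods for Constraint Handling Rules (CHR) follow a fixed pattern and rely on simplification schemes supplied by the programmer.

This paper gives a randomized run-time strategy for ground computations, with multiple heads and propagation rules, and compares it with the best unfolding plan chosen with full knowledge of the computation. Suppose that some plan reaches the answer with $m$ unfoldings and $q$ rule applications, using rules with at most $h$ heads. If the computation has $n$ steps and is sequential, that is, at most one step is possible in each state, then the strategy needs $O(h(m+q)\log^5 n)$ expected operations on rules. Over linear rational arithmetic or equality of finite terms, and for programs with boundedly many heads per rule, its expected time is polynomial in the size of the plan. We extend this to concurrent computations in which simultaneously possible steps never share a constraint. For bounded $h$, the time is then polynomial in the size of the plan and in the number of constraints stored by a depth-first execution. The second parameter cannot be omitted unless $\mathrm{NP}=\mathrm{RP}$. As an application, every fixed deterministic program on $d$ integer counters is run in expected time $n^{1-1/d}$, up to a factor polynomial in $\log n$ and in the size of the goal.
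\end{abstract}

\section{Introduction}

Program transformation derives an efficient program from a clear one by small steps which preserve its meaning \cite{BD77}. For CHR \cite{Fru98}, a concurrent language of guarded multi-headed rules, the basic step was supplied by Gabbrielli, Meo and Tacchella \cite{GMT08}; see also \cite{GMTW15}. They defined the unfolding of one rule with another, handled the propagation history by attaching a token store to each rule, and proved that adding unfolded rules preserves qualified answers. They left open how much can be gained. An unfolded rule saves steps, but a larger program may lose what was saved, and they pointed to the need for a strategy which decides what to unfold.

The gain can be large. Fr\"uhwirth \cite{Fru20,Fru23} unfolds a recursive rule with itself, then the result with itself, and so on, replacing $n$ steps by $O(\log n)$. His method concerns a single linear recursive rule, and the programmer provides the scheme which simplifies the unfolded rules. An extension in Prolog admits several recursive rules and calls, again with problem-specific schemes \cite{Fru25}. To our knowledge, no strategy has been shown to come close to the best choice of unfoldings.

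There are three obstacles. First, the right choice depends on the computation, and we cannot afford to look at all of it, since it may be exponentially longer than its unfolded version. Second, unfolded rules may have large guards and many heads, so that merely finding a match for them is expensive. Third, in a concurrent computation the best unfoldings may be available only after the steps have been reordered.

We measure a strategy against \emph{plans}. A plan builds $m$ rules by unfolding, simplifies them at no charge, and reaches the answer in $q$ steps. It may be tailored to the goal. Let $h$ be the largest number of heads in its rules, and let $S$ be its total size. We work with ground goals and with rules which keep states ground. Our strategy is randomized, always returns the correct answer, and is told nothing about any plan. We prove the following.

\begin{itemize}
\item If at most one step is possible in each reachable state, and there are $n$ steps in all, then $O(h(m+q)\log^5n)$ expected operations on rules suffice. Over linear rational arithmetic or equality of finite terms, the expected time is polynomial in $S$, provided that the original rules have boundedly many heads (Theorem~\ref{thm:seq}). This time includes all simplification and matching.
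\item Suppose only that simultaneously possible steps never share a constraint. Over the same domains and for bounded $h$, the expected time is polynomial in $S$ and in the largest number $K$ of constraints stored by a depth-first execution (Theorem~\ref{thm:conc}). The plan may use any order of execution. The unfolding of \cite{GMT08} never enlarges a head, so for a fixed program all plans built with it are covered.
\item The dependence on $K$ cannot be removed unless $\mathrm{NP}=\mathrm{RP}$, even for $h=2$ (Theorem~\ref{thm:hard}).
\end{itemize}

For instance, the strategy runs the doubly recursive Fibonacci program in time polynomial in its argument. It also gives a super-linear speed-up for every deterministic counter program (Theorem~\ref{thm:counter}), although such programs are Turing complete.

The idea is to read a computation as a word. A plan compresses this word. An unfolded rule tests, in one operation, whether a given factor comes next, and jumps over it if so. The strategy builds a canonical hierarchical parsing of the word from left to right, and uses such tests to skip every part that it has already parsed once.

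Sections~\ref{sec:prel} and~\ref{sec:sem} fix the syntax and the semantics. Section~\ref{sec:unf} defines unfolding and plans. Section~\ref{sec:strategy} presents the strategy in terms of words, and Sections~\ref{sec:seq} and~\ref{sec:conc} apply it to sequential and to concurrent computations. Related work is discussed in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prel}

We fix a set of values and a language of built-in constraints on it. The language contains equality and $\mathtt{false}$, and can define each value. CHR constraints are called \emph{atoms}. An identified atom carries an identifier, which distinguishes it from its copies. A \emph{token} $r@i_1,\ldots,i_l$ records that the propagation rule $r$ has been applied to the atoms with these identifiers. We write $\log x$ for $\log_2(x+2)$.

\subsection{CHR syntax}

We use a ground version of the annotated rules of \cite{GMT08}.

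\begin{definition}\textsc{(Rules and programs).}
A \emph{rule} has the form
\[H_1\setminus H_2\Leftrightarrow C\mid B;\,T.\]
Here $H_1$, $H_2$ and $B$ are sequences of identified atoms whose arguments are pairwise distinct variables, and the \emph{head} $H_1,H_2$ is not empty. The \emph{constraint} $C$ is a conjunction of built-in constraints such that each assignment to the head variables extends to at most one solution on all the variables of the rule. Finally, $T$ is a set of tokens on the identifiers of the rule. The \emph{outputs} of the rule are its kept atoms $H_1$ and its body atoms $B$.

A \emph{program} is a finite set of named rules. In a program, if $H_2$ is empty then $T$ consists of the one token formed by the name of the rule and its head. Otherwise $T$ is empty. A \emph{goal} is a finite multiset of ground atoms.
\end{definition}

Thus matching, the guard and the computation of the body arguments are all expressed by $C$. In examples we use the customary notation, with terms inside atoms. Unbound logical variables and failing bodies are not considered.

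\subsection{Built-in constraints}

Let $V$ be the list of the variables in the atoms of a rule. Two constraints for the rule are \emph{equivalent} if they have the same solutions on $V$.

\begin{definition}\textsc{(Canonical forms).}
The built-in constraints have \emph{canonical forms} if a polynomial-time algorithm maps the constraint of a rule to an equivalent one which depends only on its set of solutions on $V$, and which is $\mathtt{false}$ if this set is empty. Here we also allow an empty head.
\end{definition}

It follows that the canonical form of a constraint has size polynomial in that of \emph{any} equivalent constraint.

\begin{lemma}\label{lem:canon}
The following have canonical forms:
\begin{enumerate}
\item linear equations and non-strict linear inequalities over the rationals;
\item equations between finite terms, over a signature with a constant and at least one other function symbol.
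\end{enumerate}
\end{lemma}

\begin{proof}
(1) By linear programming, decide satisfiability and compute the affine hull of the solutions. The solution set is convex, so the head variables determine the other variables on the whole hull. Hence Gaussian elimination removes the variables outside $V$. Put the remaining equations in reduced echelon form, and express the inequalities in the non-pivot variables. They now describe a full-dimensional polyhedron, whose irredundant description is unique up to scaling and order \cite{Sch86}. Delete redundant inequalities by linear programming, scale and sort.

(2) Compute a most general unifier as a directed acyclic graph and restrict it to $V$. The solutions are the ground instances of the resulting tuple of terms, and they determine the tuple up to renaming \cite{LMM88}. Share equal subterms, number the nodes in the order of their first occurrence, and write one equation per node and per variable of $V$. Every variable of the tuple occurs in a head component, since the head determines the solution. So the result is again an admissible constraint.
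\end{proof}

\section{CHR operational semantics}\label{sec:sem}

The following is the theoretical semantics $\omega_t$ \cite{DSGH04} for ground states, with built-in constraints evaluated at once.

A \emph{state} consists of a finite set of identified ground atoms and a set of tokens on them. A goal is a state without tokens. An \emph{application} of a rule is an injective map from its head to the atoms of the state, preserving predicates, such that $C$ is satisfiable for the matched values and no token of $T$ is already in the state. The application \emph{uses} the matched atoms. Performing it, which is a \emph{step}, removes $H_2$, adds $B$ with fresh identifiers and with the values determined by $C$, and adds $T$. Tokens on removed atoms are discarded. A state is \emph{final} if no rule of the program $P$ has an application in it. The atoms of a final state reached from a goal form a qualified \emph{answer}. We always assume that the goal is not itself final.

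\begin{definition}\textsc{(Sequential and conflict-free goals).}
A goal $G$ is \emph{sequential} for $P$ if each state reachable from $G$ has at most one application of a rule of $P$. It is \emph{conflict-free} if, in each such state, distinct applications use disjoint sets of atoms.
\end{definition}

Sequential goals are conflict-free. So are all goals of a single-headed program in which the rules for each predicate have mutually exclusive guards.

The \emph{graph} of a terminating derivation has a vertex for the goal, one for each step, and a \emph{sink} for each atom of the answer. The outputs of the goal are its atoms. Each output of the goal or of a step gives an edge, which leads to the next step using that atom or, if there is none, to its sink.

\begin{lemma}\label{lem:graph}
Let $G$ be conflict-free and have a terminating derivation. Then all maximal derivations from $G$ have the same length, answer and graph. They are exactly the topological orders of the steps of this graph.
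\end{lemma}

\begin{proof}
An application depends only on the atoms it uses and on the tokens on them. So two consecutive steps which are not joined by an edge commute, and every topological order is a derivation.

Conversely, let $\delta$ be a terminating derivation, and let $\alpha$ be an application in its first state. Then $\alpha$ remains possible until one of its atoms is used, and by conflict-freeness only $\alpha$ itself can use one. Since $\delta$ ends in a final state, $\alpha$ occurs in $\delta$ and can be commuted to the front. Induction on the length of $\delta$ gives the claim.
\end{proof}

We write $n$ for this common length.

\section{The unfolding rule}\label{sec:unf}

\begin{definition}\textsc{(Unfold).}
Let $\rho$ and $\rho'$ be rules, renamed apart, with constraints $C,C'$ and token sets $T,T'$. An \emph{overlap} is a partial injection, preserving predicates, from the head of $\rho'$ to the outputs of $\rho$. Identify each atom in its domain with its image. The \emph{unfolded rule} is as follows.
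\begin{itemize}
\item Its head consists of the head of $\rho$ and the other head atoms of $\rho'$ which lie outside the overlap. A head atom is removed if $\rho$ or $\rho'$ removes it.
\item Its body consists of the body atoms of $\rho$ not removed by $\rho'$, and the body of $\rho'$.
\item Its constraint is $C\wedge C'$, or $\mathtt{false}$ if $T$ and $T'$ have a common token.
\item Its tokens are those of $T\cup T'$ which mention no atom created by $\rho$ and removed by $\rho'$.
\end{itemize}
\end{definition}

For ground rules, the unfolding of \cite{GMT08} is a special case in which the whole head of $\rho'$ is mapped into the body of $\rho$. Allowing more overlaps makes the plans below stronger.

\begin{lemma}\label{lem:unf}
An application of the unfolded rule is the same as an application of $\rho$ followed by an application of $\rho'$ which uses the outputs of the first exactly as the overlap prescribes. The resulting states are equal.
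\end{lemma}

\begin{proof}
The statement about atoms and values is immediate from the definition. The first application is blocked by a token exactly when a token of $T$ is in the initial state. The second is blocked exactly when a token of $T'$ is in the initial state or has just been added from $T$. Tokens of the initial state mention no created atom, so these are the conditions under which the unfolded rule is blocked. The tokens omitted from $T\cup T'$ are discarded in any case by the second step.
\end{proof}

Hence an application of a rule obtained from $P$ by unfoldings stands for a set $Y$ of consecutive steps of a derivation in $P$. By induction, the rule can be read off from $Y$:
\begin{itemize}
\item its head consists of the atoms used but not created in $Y$, and its body of those created but not removed in $Y$;
\item its constraint is equivalent to the conjunction of the constraints of the steps, with one tuple of variables for each atom;
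\item its tokens are those of the steps which mention no atom both created and removed in $Y$.
\end{itemize}
We call this rule the \emph{summary} of $Y$.

\begin{definition}\textsc{(Plan).}
A \emph{plan} for a goal $G$ consists of rules $\rho_1,\ldots,\rho_m$ and of a derivation of $q$ steps in $P\cup\{\rho_1,\ldots,\rho_m\}$, from $G$ to a state which is final for $P$. Each $\rho_j$ is an unfolding, along a non-empty overlap, of two rules of $P\cup\{\rho_1,\ldots,\rho_{j-1}\}$. Its constraint may be replaced by any equivalent one.

Among the rules of $P$ and the $\rho_j$, let $h$ be the largest number of head atoms, and $b$ the largest value of the number of head atoms plus the number of outputs. The \emph{size} $S$ of the plan is $q$ plus the number of bits in $P$, $G$ and $\rho_1,\ldots,\rho_m$.
\end{definition}

\begin{example}\label{ex:fib}
The following program computes Fibonacci numbers by double recursion. The argument $D$ is the depth of the call.
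\[
\begin{array}{l}
r_1@\ \mathit{call}(N,D)\Leftrightarrow N\le 1\mid \mathit{ret}(1,D).\\
r_2@\ \mathit{call}(N,D)\Leftrightarrow N\ge 2\mid \mathit{left}(N,D),\mathit{call}(N-1,D+1).\\
r_3@\ \mathit{left}(N,D),\mathit{ret}(V,D+1)\Leftrightarrow \mathit{right}(V,D),\mathit{call}(N-2,D+1).\\
r_4@\ \mathit{right}(U,D),\mathit{ret}(V,D+1)\Leftrightarrow \mathit{ret}(U+V,D).
\end{array}
\]
The goal $\mathit{call}(k,0)$ is sequential, and its derivation has length exponential in $k$. Let $f_0=f_1=r_1$. For $j\ge2$, unfolding $r_2$ successively with $f_{j-1}$, $r_3$, $f_{j-2}$ and $r_4$ gives the rule $f_j$, namely $\mathit{call}(j,D)\Leftrightarrow\mathit{ret}(F_j,D)$, where $F_j$ is the $j$-th Fibonacci number. So there is a plan with $m\le4k$, $q=1$ and size polynomial in $k$.
\end{example}

A plan defines a \emph{forest}. Its roots are the $q$ steps, labelled by their rules. A node labelled $\rho_j$ has two children, labelled by the rules from which $\rho_j$ was unfolded. By Lemma~\ref{lem:unf}, the leaves form a terminating derivation in $P$. We identify a node with the set of the steps below it, so its label is the summary of this set. The labels along a branch are distinct. Thus each step lies in at most $m$ inner nodes, and $n\le q2^m$.

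The strategy will build rules which do not occur in the plan. The next lemma shows that they are small nevertheless. A state is stored like the body of a rule without head. A set of steps \emph{splits} a node if it contains some but not all of its steps.

\begin{lemma}\label{lem:size}
Assume canonical forms. Let $G$ be conflict-free, with a plan of size $S$. Let $Y_1\subseteq Y_2$ be the sets of steps performed at two moments of any derivation from $G$, and suppose that each splits at most $s$ nodes. Then the summary of $Y_2\setminus Y_1$ and the state reached after $Y_2$, in canonical form, have size polynomial in $S$ and $s$.
\end{lemma}

\begin{proof}
The maximal nodes contained in $Y=Y_2\setminus Y_1$ partition $Y$. Each is a root or a child of a node split by $Y_1$ or $Y_2$, so there are at most $q+4s$ of them. Every atom and token of the summary of $Y$ occurs in the label of one of these nodes.

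An atom created and removed within a node is used by no step outside it. Therefore the constraint of the summary is equivalent to the conjunction of the constraints of these labels, with the variables of equal atoms identified. This conjunction is admissible, as one sees by taking the nodes in the order of the plan. It has polynomial size, and hence so has the canonical form. For the state, take $Y_1=\emptyset$ and add the goal.
\end{proof}

We count three kinds of \emph{operations}: an unfolding; a \emph{trial}, which attempts to apply a given rule to given atoms; and a \emph{search} for an application of a rule of the original program. A plan costs $m+q$ operations. The strategy may save states and return to them. It never searches for a match of an unfolded rule, so keeping many such rules does not slow down matching.

\section{The unfolding strategy}\label{sec:strategy}

The strategy sees a computation through the following interface, which we implement in the next two sections.

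\begin{definition}\textsc{(Coding).}
A \emph{coding} consists of a word $w=a_1\cdots a_N$ over a linearly ordered alphabet, configurations $c_0,\ldots,c_N$, and a rule $R(u)$ for each non-empty factor $u$ of $w$. Only $c_0$ is given, and $c_N$ contains the answer. Each of the following takes $O(1)$ operations.
\begin{description}
\item[Read.] Given $c_p$, obtain $a_{p+1}$, $R(a_{p+1})$ and $c_{p+1}$, or learn that $p=N$.
\item[Join.] Given $R(u)$ and $R(v)$, where $uv$ is a factor of $w$, obtain $R(uv)$.
\item[Try.] Given $c_p$ and $R(u)$, decide whether $u$ is a prefix of $a_{p+1}\cdots a_N$. If it is, obtain $c_{p+|u|}$.
\end{description}
\end{definition}

A \emph{marking} of $w$ is a set of positions such that the word in each maximal unmarked interval has another occurrence, which starts earlier. Let $z(w)$ be the least size of a marking. This is a form of the Lempel--Ziv complexity of $w$.

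\subsection{Blocks and keys}

We use a randomized form of recompression \cite{Jez15,GKKLS18}. For the analysis, extend $w$ by infinitely many new and distinct letters. The \emph{point} $p\ge0$ is the place after the first $p$ letters.

At level $0$, every point is a \emph{cut} and every letter is a \emph{block}. For $k\ge1$, the cuts of level $k$ are those of level $k-1$, except that a cut between two blocks $A$ and $B$ of level $k-1$ is erased in the following cases:
\begin{itemize}
\item $k$ is odd and $A=B$;
\item $k$ is even, $A$ is coloured \emph{left} and $B$ is coloured \emph{right}.
\end{itemize}
Each distinct block receives its colour by an independent fair coin. The point $0$ is never erased. A block of level $k$ is the list of the blocks of level $k-1$ between two consecutive cuts of level $k$. Blocks are compared as nested lists, and $|A|$ is the length of the word spelled by $A$.

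Let $L\ge1$ be the least positive level with no cut strictly between $0$ and $N$. After an odd level, adjacent blocks are different. So each remaining cut is erased at the next level with probability $1/4$, whatever happened below. Therefore
\begin{equation}\label{eq:height}
\Pr[L>2j]\le N(3/4)^j\quad(j\ge1),\qquad\text{and}\qquad \mathrm{E}[L^c]=O(\log^cN)
\end{equation}
for each constant $c$.

The end of a block depends on some of the text which follows it. We record this text in a key.

\begin{definition}\textsc{(Key).}
Let $p$ be a cut of level $k$. The \emph{key} $\kappa_k(p)$ consists of the block of level $k$ which starts at $p$, followed, if $k>0$, by $\kappa_{k-1}(p')$, where $p'$ is the end of that block.
\end{definition}

A key of level $k$ is thus a sequence of blocks of levels $k,k-1,\ldots,0$. We use two facts.
\begin{itemize}
\item[(K1)] The end point of $\kappa_k(p)$ is non-decreasing in $p$. This follows by induction on $k$.
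\item[(K2)] At most $k$ cuts of level $k$ lie strictly inside $\kappa_k(p)$, since they can only lie at the junctions of its blocks.
\end{itemize}

\begin{lemma}\label{lem:local}
Let $p$ and $p'$ be cuts of level $k$. If the word of $\kappa_k(p)$ occurs at $p'$, then $\kappa_k(p')=\kappa_k(p)$.
\end{lemma}

\begin{proof}
The case $k=0$ is clear. Let $k>0$, and let $p=p_0<\cdots<p_s$ be the cuts of level $k-1$ in the first block of $\kappa_k(p)$, including its ends. By (K1), each $\kappa_{k-1}(p_i)$ lies within $\kappa_k(p)$. Applying the inductive hypothesis for $i=0,\ldots,s$ in turn, we find that $p'+p_i-p$ is a cut of level $k-1$ with key $\kappa_{k-1}(p_i)$. So the first $s+1$ blocks of level $k-1$ after $p'$ are the same as after $p$, and the same cuts between them are erased. The blocks of level $k$ at $p$ and $p'$ are therefore equal, and they are followed by equal keys.
\end{proof}

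In particular, among the words of the distinct keys of one level, none is a prefix of another.

\begin{lemma}\label{lem:count}
At most $(3k+1)z(w)$ distinct keys of level $k$ have an occurrence $\kappa_k(p)$ which ends at or before $N$.
\end{lemma}

\begin{proof}
Fix a marking of size $z=z(w)$. For each such key, consider the least cut $p$ at which it is the key. There are two cases.

Suppose that $\kappa_k(p)$ covers a marked position. Among the cuts whose keys cover a given position, all but the first lie strictly inside the key of the first. By (K2), this case accounts for at most $(k+1)z$ keys.

Otherwise $\kappa_k(p)$ lies in a maximal unmarked interval, between points $x$ and $y$. There are at most $z$ such intervals, since position $1$ must be marked. The word of the interval also occurs $d>0$ places earlier. By Lemma~\ref{lem:local} and the choice of $p$, the point $p-d$ is not a cut of level $k$. It suffices to show that at most $2k$ cuts of level $k$ in $[x,y]$ have this property.

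Let $C_0$ be the set of all points in $[x,y]$. Obtain $C_{j+1}$ from $C_j$ by deleting its least and greatest elements, and then the cuts erased at level $j+1$. We claim that $C_j$ and $C_j-d$ are sets of consecutive cuts of level $j$, with the same blocks between corresponding cuts. This holds for $j=0$. It is preserved because an inner point of $C_j$ and its translate have the same two neighbouring blocks, and so are erased together. Now a cut of level $k$ in $[x,y]$ either belongs to $C_k$, in which case its translate is a cut, or is an extreme element of some $C_j$ with $j<k$.
\end{proof}

\subsection{The procedure}

The procedure $\textsc{Key}(k,c_p)$ is called only when $p\le N$ is a cut of level $k$. It returns $\kappa_k(p)$, with a rule for each of its blocks. The strategy calls $\textsc{Key}(k,c_0)$ for $k=0,1,2,\ldots$, and it stops as soon as any Read finds the configuration $c_N$.

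For $k=0$ the procedure is a Read. For $k>0$ it uses a balanced search tree $D_k$, which holds the keys of level $k$ found so far in the lexicographic order of their words.

\paragraph{Look-up.}
To compare a stored key with the text after $p$, Try its blocks one after the other. If all succeed, return this key; this is correct by Lemma~\ref{lem:local}. If a block fails, descend along the Joins which built its rule. At $R(uv)$, Try $u$. If it succeeds, move past $u$ and continue with $v$; otherwise continue with $u$. The descent ends at the first letter of the key which differs from the text. Read the actual letter, and go left or right in $D_k$ accordingly.

\paragraph{Miss.}
If the look-up leaves the tree, call $\textsc{Key}(k-1,c_p)$. Let $\lambda$ be the result and $A$ its first block.
\begin{itemize}
\item Let $k$ be even. Move past $A$ and call $\textsc{Key}(k-1,\cdot)$, obtaining a key with first block $B$. If $A$ is left and $B$ is right, the new block is $(A,B)$; move past $B$ and call $\textsc{Key}(k-1,\cdot)$ once more. Otherwise the new block is $(A)$.
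\item Let $k$ be odd. Find the largest $e$ such that the word of $A^e$ occurs at $p$, by doubling and then trying decreasing powers of two. The rule for $A^{2^{j+1}}$ is built only after $A^{2^j}$ has succeeded twice in a row. Put
\[i=\max\bigl(0,\lfloor e-|\lambda|/|A|\rfloor\bigr)\]
and move to $p+i|A|$. Then repeatedly move past $A$ and call $\textsc{Key}(k-1,\cdot)$, until the first block returned is not $A$. If this happens at $p+s|A|$, the new block is $A^s$. Build its rule from the binary expansion of $s$.
\end{itemize}
In both cases, return the new block followed by the last key obtained, and insert the result in $D_k$ where the look-up left the tree.

Blocks receive serial numbers through a dictionary indexed by the level, the numbers of the children and the exponent. Colours are drawn when first needed.

\begin{proposition}\label{prop:word}
For every coding, the strategy reaches $c_N$ with an expected number $O(z(w)\log^5N)$ of operations. Its other work is, per operation, a constant number of dictionary accesses, comparisons of letters and arithmetic operations on lengths.
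\end{proposition}

\begin{proof}
We first check the jump in the odd case. If $i>0$, the word of $\lambda$ is a prefix of that of $A^e$, and so it occurs at $p+j|A|$ for every $j\le i$. By Lemma~\ref{lem:local} and induction on $j$, all these points are cuts of level $k-1$ with key $\lambda$. For $i=0$ this is trivial. Hence the procedure computes $\kappa_k(p)$. The insertion keeps $D_k$ ordered, because the new key is a prefix of the text and is not a prefix of a stored key. Only factors of $w$ are ever joined.

Next we count the recursive calls in a miss. In the odd case $s\le e$, and $(e-1)|A|<i|A|+|\lambda|$. So the cuts $p+j|A|$ with $i<j<s$ lie strictly inside the key at $p+i|A|$. By (K2) there are at most $k-1$ of them. Thus a miss makes at most $k+1$ calls, and the same holds in the even case. Apart from these calls it costs $O(\log N)$ operations.

Every returned key lies within $w$, since each of its letters has been read or tried. The key $\kappa_L(0)$ extends beyond $N$, so the strategy stops at level $L$ at the latest. Each completed miss inserts a new key, and at most one miss per level is left incomplete. By Lemma~\ref{lem:count} there are $O(z(w)L^2)$ misses, and hence $O(z(w)L^3)$ calls.

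A look-up makes $O(\log N)$ comparisons. A pair adds $1$ to the depth of the tree of Joins of a block, and a power $A^s$ with $s\ge2$ adds $O(\log s)$. Along a branch the product of the exponents is at most $N$, so the depth is $O(L+\log N)$. This also bounds the cost of a comparison. The total is
\[O\bigl(z(w)\,L^3\,(L+\log N)\log N\bigr),\]
and the claim follows from (\ref{eq:height}).
\end{proof}

\section{Sequential computations}\label{sec:seq}

Let $G$ be sequential, with a derivation of $n$ steps, and regard the goal as step $0$. Names of rules alone do not give a coding, because they do not tell which atoms are passed from step to step. Identifiers do not give a compressible one, because they never repeat. We use relative addresses instead.

After $p$ steps, an atom has the \emph{address} $(p-t,s)$ if $t$ is the last step which had it as an output, and it was the $s$-th output of that step. Distinct atoms have distinct addresses. The configuration $c_p$ is the state after $p$ steps, with these addresses. The letter $a_{p+1}$ consists of the rule of step $p+1$ and the addresses in $c_p$ of the atoms it uses. Thus $N=n$. The rule $R(u)$ is the summary of the steps of $u$, annotated with $|u|$, with the initial address of each head atom and with the final address of each output.

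\begin{lemma}\label{lem:seqcode}
This is a coding, and $z(w)\le h(m+q)$ for every plan for $G$.
\end{lemma}

\begin{proof}
Read is a search. For Join, consider a head atom of $R(v)$ with address $(a,s)$. If $a<|u|$, identify it with the output of $R(u)$ which has this address. Otherwise it is a new head atom, with initial address $(a-|u|,s)$. Unfold along this overlap, and age the unused outputs of $R(u)$ by $|v|$. In particular $R(u)$ depends only on the word $u$.

For Try, apply $R(u)$ to the atoms with the annotated addresses. By Lemma~\ref{lem:unf}, this succeeds exactly when the letters of $u$ can be executed one after the other. Since $G$ is sequential, the only letter executable in $c_p$ is $a_{p+1}$. So Try is correct.

Now take the forest of a plan. Its leaves spell $w$. Consider two nodes with the same label. If an atom used by a step is an output of an earlier step of the same node, its address is determined by the label. So the words of the two nodes agree, except at the steps which use a head atom of the label for the first time. There are at most $h$ such steps, and they include the first one.

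Prune the forest below each node whose label has already appeared in preorder. At most $m$ inner nodes remain, and hence at most $m+q$ leaves. In each of these leaves, mark the steps just described. Every maximal unmarked interval lies within one pruned node, and occurs in the earlier node with the same label.
\end{proof}

\begin{theorem}\label{thm:seq}
Let $G$ be sequential for $P$, with a derivation of $n$ steps. The strategy returns the answer of $G$, and the following hold for every plan for $G$.
\begin{enumerate}
\item The expected number of operations is $O(h(m+q)\log^5n)$, and in particular polynomial in $h$, $m$ and $q$.
\item Suppose that the built-in constraints have canonical forms and that the rules of $P$ have a bounded number of heads. If rules and states are kept in canonical form, the expected time is polynomial in the size $S$ of the plan.
\end{enumerate}
\end{theorem}

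\begin{proof}
Part (1) follows from Proposition~\ref{prop:word}, Lemma~\ref{lem:seqcode} and $n\le q2^m$.

For (2), a prefix of the derivation splits only nodes which contain its last step, so it splits at most $m$ nodes. By Lemma~\ref{lem:size}, every $R(u)$ and every $c_p$ has size polynomial in $S$. Addresses have polynomial size as well. An unfolding or a trial is one computation of a canonical form on such objects. A search is a polynomial number of trials, because the heads of $P$ are bounded.
\end{proof}

By Lemma~\ref{lem:canon}, the program of Example~\ref{ex:fib} is therefore run in expected time polynomial in $k$. Moreover, by alternating the strategy with ordinary execution, one never loses more than a constant factor with respect to the latter.

\subsection{Super-linear speed-ups}

For some classes of programs a gain can be guaranteed on every goal. We need the following estimate, due in essence to Raskhodnikova et al.\ \cite{RRRS13}.

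\begin{lemma}\label{lem:factors}
If $w$ has at most $f(\ell)$ distinct factors of length $\ell$, for each $\ell$, then
\[z(w)=O\Bigl(\sum_\ell\bigl(1+f(2\ell)/\ell\bigr)\Bigr),\]
where $\ell$ ranges over the powers of two up to $2N$.
\end{lemma}

\begin{proof}
Scan $w$, and mark a position whenever the factor from just after the previous mark up to this position has no earlier occurrence. Call this factor a phrase. The result is a marking with one mark per phrase.

Consider the phrases with length in $(\ell/2,\ell]$. Except for $O(1)$ of them near the ends of $w$, each lies in at least $\ell$ intervals of length $2\ell$. Such an interval is the first occurrence of its word, so there are at most $f(2\ell)$ of them. Each contains at most four of these phrases.
\end{proof}

A \emph{counter program} of dimension $d\ge1$ has rules
\[p(X_1,\ldots,X_d)\Leftrightarrow C\mid p'(t_1,\ldots,t_d).\]
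Here $C$ is a conjunction of non-strict linear inequalities with integer coefficients, and each $t_i$ is $X_j+c$ or $c$ for an integer $c$. The guards of the rules for one predicate are mutually exclusive. Minsky machines are a special case.

\begin{theorem}\label{thm:counter}
Fix a counter program of dimension $d$. On a goal consisting of one atom with integer arguments, whose derivation has $n$ steps, the strategy takes expected time $n^{1-1/d}$ times a polynomial in $\log n$ and in the size of the goal.
\end{theorem}

\begin{proof}
The goal is sequential. All addresses are equal, so a letter is just a rule. Let $X$ be the tuple of arguments at some moment. During the next $\ell$ steps, each argument has the form $X_j+c$ or $c$, with $|c|=O(\ell)$. So each inequality in a guard becomes $\phi(X)\le c'$, where $\phi$ belongs to a finite set of linear forms depending only on the program, and $c'$ is an integer with $|c'|=O(\ell)$.

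The next $\ell$ letters are therefore determined by the current predicate and by the position of $X$ with respect to $O(\ell)$ hyperplanes. In dimension $d$ there are $O(\ell^d)$ such positions. Hence $w$ has at most $\min(n,O(\ell^d))$ factors of length $\ell$, and Lemma~\ref{lem:factors} gives $z(w)=O(n^{1-1/d}+\log n)$.

The guard of $R(u)$ needs only the strongest inequality for each $\phi$. So its canonical form has size polynomial in $\log n$, and each operation takes time polynomial in $\log n$ and in the size of the goal. Now apply Proposition~\ref{prop:word}.
\end{proof}

\begin{example}\label{ex:iet}
Let $k$ intervals $[l_i,u_i]$ partition an interval of integers. Suppose that translating each of them by $t_i$ defines a permutation $\tau$. The rules
\[p(X,M)\Leftrightarrow l_i\le X\le u_i,\ M\ge1\mid p(X+t_i,M-1)\qquad(1\le i\le k)\]
compute $\tau^M(X)$. The integers $x-1$ and $x$ lead to the same next $\ell$ rules unless $\tau^j(x)=l_i$ for some $i$ and some $j<\ell$. So there are at most $k\ell+1$ factors of length $\ell$, and $z(w)=O(k\log M)$. Each $R(u)$ needs only bounds on $X$ and $M$ in its guard. The strategy therefore takes expected time polynomial in the binary size of the program and the goal. Eppstein \cite{Epp21} obtained a polynomial algorithm for this problem from computational topology. Here it results from a general-purpose strategy.
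\end{example}

\section{Concurrent computations}\label{sec:conc}

Let $G$ now be conflict-free, with a terminating derivation. Two things change. A rule may be applicable although its steps do not come next in our order of execution. Moreover, a plan may follow an order quite different from ours.

We use a depth-first order, similar to that of the refined semantics \cite{DSGH04}. A configuration is a state whose atoms are divided into a \emph{stack} and a \emph{pool}. Initially the goal is on the stack. A \emph{move} pops the top atom $x$.
\begin{itemize}
\item If some application uses $x$ and otherwise only atoms of the pool, it is \emph{fired} and its outputs are pushed. This application is unique by conflict-freeness.
\item Otherwise $x$ is \emph{dropped} into the pool.
\end{itemize}
By induction, no application lies entirely within the pool. So the state is final when the stack is empty. Let $K$ be the largest number of atoms in a configuration of this execution. There is one move for each edge of the graph, so the number $N$ of moves is at most $|G|+bn$.

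The address of a stack atom is its depth. The address of a pool atom is the number of moves since it was dropped. The letter of a drop gives the predicate of $x$. The letter of a firing gives the rule, the place of $x$ in its head, and the addresses of the other atoms used. We treat a drop as a rule which keeps one atom and does nothing else. Then $R(u)$ is the unfolding of the rules of the letters of $u$, annotated with initial and final addresses as before.

\begin{lemma}\label{lem:conccode}
This is a coding.
\end{lemma}

\begin{proof}
Read is a search. Join treats pool atoms as in Lemma~\ref{lem:seqcode}. For the stack, suppose that $R(u)$ replaces the top $i$ atoms by $j$ atoms. A head atom of $R(v)$ at depth $d\le j$ is identified with the corresponding output of $R(u)$. One at depth $d>j$ is a new head atom at depth $d-j+i$. The overlap may be empty.

For Try, apply $R(u)$ to the addressed atoms, and then search the resulting pool. Report success if the rule applied and the pool contains no application. If $u$ is the next part of $w$, the test clearly succeeds.

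Conversely, suppose that $R(u)$ applies but $u$ is not the next part of $w$. By Lemma~\ref{lem:unf} the letters of $u$ can be executed in turn, and all the states met are reachable from $G$. Consider the first letter which differs from the depth-first move. It cannot be a firing, since a possible firing is the depth-first move. So it drops an atom when an application $\alpha$ should have been fired. After this, all the atoms of $\alpha$ are in the pool. Each later firing uses the top of the stack, so it differs from $\alpha$ and, by conflict-freeness, uses no atom of $\alpha$. Thus $\alpha$ is still possible at the end, and the search finds an application.
\end{proof}

We now show that a plan for any order of execution compresses the depth-first word. The proof is a crossing sequence argument.

\begin{lemma}\label{lem:cross}
For every plan for $G$ we have $z(w)=O(K\,b^{h+1}(m+q))$.
\end{lemma}

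\begin{proof}
By Lemma~\ref{lem:graph}, the plan and the depth-first execution have the same graph, and the latter is the following walk on it. Popping an atom traverses its edge forwards. If this edge is the last input of a step to be traversed, the step fires. The walk then traverses each of its outputs in turn, coming back along each, and finally returns along the input by which it arrived. Otherwise the atom is dropped, and the walk returns at once. The goal simply traverses its outputs in turn. So each edge is traversed once in each direction, the traversals are well nested, and the letters of $w$ are the forward traversals.

Let $X$ be a node of the forest. The edges entering and leaving $X$ correspond to the head atoms and the outputs of its label. Hence the walk enters $X$ at most $b$ times. A \emph{visit} lasts from an entry to the next exit. Its word consists of its forward traversals of edges ending in $X$, including the entry if that is forwards. This word is a factor of $w$, possibly empty.

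The \emph{type} of $X$ tells, for each of its at most $h$ input edges, which entry takes place along it. There are at most $b^h$ types for each label. Any other entry is a return along an output edge. By well-nestedness, it is along the most recent one which has been left and not yet re-entered. The behaviour of a vertex depends only on the order of the arrivals at it. So, by induction on the entries, the label and the type determine the course of all the visits to $X$.

The \emph{kind} of a visit consists of the label, the type and its rank among the visits to its node. Two visits of the same kind have the same word, except at firings which use a pool atom dropped before the visit began. There are at most $K$ such firings.

Each visit to an inner node is a succession of visits to its two children, and its kind determines how many. Summed over all ranks, for a given label and type, this number is at most $2b$. The word $w$ is the concatenation of the words of at most $qb$ visits to roots and of at most $K$ letters leading to sinks. Decompose these visits recursively from left to right, but only at the first visit of each kind. We obtain at most $K+qb+2mb^{h+1}$ pieces.

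A piece is a letter leading to a sink, or a visit to a single step, or a visit whose kind has occurred earlier. In the first two cases it has at most one letter. Mark the first letter of every non-empty piece and, in the third case, the exceptional firings. This is a marking of size at most $K+(K+1)(qb+2mb^{h+1})$.
\end{proof}

\begin{theorem}\label{thm:conc}
Let $G$ be conflict-free for $P$, with a terminating derivation of $n$ steps. With the depth-first coding, the strategy returns the answer of $G$, and the following hold for every plan for $G$.
\begin{enumerate}
\item The expected number of operations is $O(K\,b^{h+1}(m+q)\log^5(|G|+bn))$.
\item Suppose that the built-in constraints have canonical forms and that $h$ is bounded. If rules and states are kept in canonical form, the expected time is polynomial in $S$ and $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Proposition~\ref{prop:word} and Lemmas~\ref{lem:conccode} and~\ref{lem:cross}.

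For (2), recall that the overlaps in a plan are not empty. So the steps of each node form a connected subgraph. If a prefix of the depth-first execution splits a node, the node contains an edge from a performed step to one not yet performed. Such an edge is an atom of the current configuration. There are at most $K$ of these, and each lies in at most $m$ nodes. Thus a prefix splits at most $Km$ nodes.

The rule $R(u)$ is the summary of the steps fired in $u$, together with at most $K$ atoms which are only dropped. By Lemma~\ref{lem:size}, all rules and configurations have size polynomial in $S$ and $K$. We conclude as in Theorem~\ref{thm:seq}, using $b\le S$ and $n\le q2^m$.
\end{proof}

A plan may keep its states small by an order of execution which is hard to find. For this reason no strategy can be expected to dispense with $K$.

\begin{theorem}\label{thm:hard}
Consider programs over linear rational arithmetic, with conflict-free goals which have a plan of size $S$ with $h\le2$ and $b\le4$. If a randomized algorithm computes the answer, from the program and the goal, in expected time polynomial in $S$, then $\mathrm{NP}=\mathrm{RP}$.
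\end{theorem}

\begin{proof}
Valiant and Vazirani \cite{VV86} proved that $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds, with constant probability, the solution of every formula which has exactly one. The usual reduction to Subset Sum through 3-CNF preserves the number of solutions, if each clause gets the slack digits $1$ and $2$ and the target digit $4$. So it suffices to solve instances $a_1,\ldots,a_k,t$ in which exactly one subset has sum $t$. Take the program
\[
\begin{array}{l}
g_i(X,J)\Leftrightarrow g_{i-1}(X,J),\ g_{i-1}(X+a_i,J+2^{i-1}).\qquad(1\le i\le k)\\
g_0(t,J),\mathit{start}\Leftrightarrow \mathit{key}(J+1).\\
g_0(X,J),\mathit{key}(J)\Leftrightarrow \mathit{key}(J+1).\\
\mathit{key}(2^k)\Leftrightarrow \mathit{key}(0).
\end{array}
\]
and the goal $g_k(0,0),\mathit{start}$. The rules on the first line generate one atom $g_0(X,J)$ for each $J<2^k$, where $X$ is the sum of the subset with binary code $J$. Let $J^*$ be the code of the solution.

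Each reachable state contains exactly one $\mathit{start}$ or $\mathit{key}$ atom, and at most one application uses it. The other applications use distinct atoms $g_i$ with $i\ge1$. So the goal is conflict-free. The key goes cyclically from $J^*+1$ to $J^*$ and consumes all the remaining atoms. The answer is $\mathit{key}(J^*)$.

Let $s_0$ be the rule on the third line. Unfold the rule for $g_i$ with $s_{i-1}$ on its first body atom, and the result with $s_{i-1}$ on both of its body atoms. This gives
\[s_i@\ g_i(X,J),\mathit{key}(J)\Leftrightarrow\mathit{key}(J+2^i).\]
A plan expands the $k$ atoms on the path to $J^*$ and applies the rule for $\mathit{start}$. It then consumes the $k$ siblings of this path by the rules $s_i$, in cyclic order, using the last rule once. This plan has $m\le2k$, $q=2k+2$, $h=2$, $b\le4$ and polynomial size. By Markov's inequality, the assumed algorithm finds $J^*$ within a polynomial time limit with probability at least $1/2$.
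\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that, for ground sequential computations, the choice of what to unfold can be left to one run-time strategy. Over the two constraint domains considered, and with bounded heads in the program, its time is polynomial in the size of the best plan. For conflict-free concurrency and plans with bounded heads, the same holds if the number of stored atoms is also taken into account, and this is unavoidable unless $\mathrm{NP}=\mathrm{RP}$. No rule is ever deleted, so the replacement conditions of \cite{GMT08,GMTW15} are not needed.

The closest work on CHR is that of Fr\"uhwirth \cite{Fru20,Fru23}. The doubling in the odd case of our procedure is his repeated recursion unfolding, applied to blocks which the strategy discovers. His method also handles output variables and hand-made simplifications outside our constraint languages, which we do not. Loop acceleration in verification likewise learns summaries of cyclic and nested parts of a trace, with heuristics to select them \cite{FG24}. Gosper's Hashlife \cite{Gos84} memoizes a hierarchy of summaries for cellular automata. The risk that learned rules cost more than they save is known as the utility problem \cite{Min90}. Our comparison with the best plan follows the notion of automatizability in proof complexity \cite{BPR00}. Composition along partial overlaps goes back to the concurrent productions of graph transformation \cite{ER80}.

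The closest work on words is by Fici, Prezza and Venturini \cite{FPV21}. They reconstruct a word from a number of prefix queries which is nearly linear in its Lempel--Ziv size. Their algorithm maintains a suffix tree and takes time at least linear in the length of the word, which is exactly the cost that unfolding should avoid. The parsing that we use, and its local consistency, come from \cite{MSU97,Jez15,GKKLS18}. The comparison between grammars and Lempel--Ziv parsings behind Lemma~\ref{lem:seqcode} is from \cite{Ryt03,CLL05}. Relative addresses are adapted from Baker's encoding of parameterized words \cite{Bak96}, and crossing sequences are from Hennie \cite{Hen65}.

Several questions remain. We have not optimized the power of the logarithm, nor measured an implementation. With unbound logical variables, guards depend on constraints told earlier, and one would need canonical forms for their compositions. Finally, we do not know whether the factor $b^h$ in Theorem~\ref{thm:conc} can be replaced by a polynomial in $b$ and $h$.

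\end{document}
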